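# What the F-madogram determines in a max-mixture spatial process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The F-madogram of a max-mixture process combines a mixing coefficient $a$ and two tail correlation functions. We ask what it determines when no parametric family is imposed. In dimension at most three, if both functions are completely monotone in the distance, it is exactly the F-madogram of a max-stable process. In contrast, for $0<a<1$ and a Baire-generic pair of continuous stationary tail correlation functions, it determines $a$ and both functions among all stationary max-mixtures. Finally, the F-madogram of every max-mixture is uniformly within $1/300$ of a max-stable one. We identify the worst-case distance through an approximation problem for probability generating functions, and show that it exceeds $1/1400$.

**Keywords.** Madogram, max-mixture, max-stable process, tail correlation function, identifiability.

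## 1. Introduction

Extremes of environmental data may be asymptotically dependent at nearby sites and asymptotically independent at distant ones. The max-mixtures of Wadsworth and Tawn [17] describe this by combining a max-stable process and an inverse max-stable process, with weights $a$ and $1-a$.

Ahmed, Maume-Deschamps, Ribereau and Vial [2] compute the F-madogram of these processes. They suggest that its shape can reveal the two dependence structures, and they fit parametric models to it by least squares. Their estimator is consistent under an injectivity assumption. A model-free version is proposed in [1]. It rests on the unproved hypothesis, called $I_2$ there, that one power madogram known at all lags determines $a$.

Outside a parametric family, each lag gives one equation for two unknown dependence coefficients. The only further information is that these coefficients must fit together into valid dependence functions. Such realizability constraints are studied in [7, 13, 15, 16] for max-stable processes and in [6] for general madograms. To our knowledge, their effect on max-mixtures has not been examined. We therefore ask: *is the F-madogram of a max-mixture ever different from all max-stable F-madograms, and if so, by how much and with what consequences?* The answer has three parts.

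- For completely monotone models in dimension at most three, there is a max-stable process with exactly the same F-madogram. So $I_2$ fails for the F-madogram on a standard class of models. Some mixtures of Smith processes have no such counterpart.
- For $0<a<1$ and generic continuous stationary dependence functions, realizability alone recovers $a$ and both functions from the F-madogram. Least squares is then consistent without a parametric family.
- In all cases, some max-stable F-madogram is within $1/300$ at every pair of sites.

Section 2 recalls the tools we need, and Section 3 gives analytic properties of the F-madogram. Sections 4, 5 and 6 prove the three statements in turn. Section 7 concludes.

## 2. Main tools

### 2.1. Dependence measures

Let $X$ be a simple max-stable process on a set $\mathbb S$, so that its margins are $F(z)=e^{-1/z}$. Its **extremal coefficient function** is $\theta(A)=-\log\mathbb P(X(s)\le1,\ s\in A)$, for finite $A\subset\mathbb S$. Its **tail correlation function** (TCF) is $\chi(s,t)=2-\theta(\{s,t\})$. We use the following known facts.

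- A TCF is positive semidefinite, with values in $[0,1]$ and unit diagonal, and $1-\chi$ satisfies the triangle inequality [13].
- The TCFs on $\mathbb S$ form a convex set, closed under products and compact for pointwise convergence. If $(E_s)$ are sets of measure one in a measure space, the measure of $E_s\cap E_t$ is a TCF [7].
- The extremal coefficient functions are the completely alternating set functions with $\theta(\emptyset)=0$ and $\theta(\{s\})=1$. They form a compact convex set. Each is realized by a Tawn–Molchanov process, whose law inherits the symmetries of $\theta$ [16, Theorem 8, Corollaries 13 and 14].

A **generating function** will mean a series $G(x,y)=\sum_{i,j\ge0}g_{ij}x^iy^j$ with $g_{ij}\ge0$ and $\sum g_{ij}=1$.

**Lemma 2.1.** *Let $\Gamma$ be a group of bijections of $\mathbb S$. Let $\mathcal T_\Gamma$ be the set of TCFs of simple max-stable processes with $\Gamma$-invariant law.*

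1. *If $\chi_1,\chi_2\in\mathcal T_\Gamma$ and $G$ is a generating function, then $G(\chi_1,\chi_2)\in\mathcal T_\Gamma$.*
2. *If $\Gamma$ is abelian, every $\Gamma$-invariant TCF belongs to $\mathcal T_\Gamma$.*

*Proof.* The invariant extremal coefficient functions form a compact convex set, hence so does $\mathcal T_\Gamma$. For (1) it remains to treat products. On a finite set of sites, take independent spectral processes $W_1,W_2$ of the two processes, and let $E_s=\{u_1\le W_1(s),\,u_2\le W_2(s)\}$. Use the product of their law and Lebesgue measure in $(u_1,u_2)\in\mathbb R_+^2$. Then $\bigcap_{s\in A}E_s$ has measure $\mathbb E\min_AW_1\cdot\mathbb E\min_AW_2$. By inclusion–exclusion, the measure of $\bigcup_{s\in A}E_s$ depends only on $\theta_1,\theta_2$ and $A$, and it is $\Gamma$-invariant. It is an extremal coefficient function with TCF $\chi_1\chi_2$.

For (2), apply the Markov–Kakutani fixed point theorem to the set of extremal coefficient functions with the given TCF. ∎

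### 2.2. Max-mixture model

Let $X$ and $X^*$ be independent simple max-stable processes, and define the inverse max-stable process $Y$ by $F(Y)=1-F(X^*)$. For $a\in[0,1]$ and $b=1-a$, the **max-mixture** is
$$Z(s)=\max\{aX(s),\,bY(s)\}.$$
We call it stationary, or isotropic, when both $X$ and $Y$ are. We write $\chi_X$ for the TCF of $X$ and $\chi_Y$ for the TCF of $X^*$. In the notation of [2], $\chi_X=2-\Theta$ and $\chi_Y=2-1/\eta$. In the stationary case we write $\chi(s-t)$ for $\chi(s,t)$.

The **F-madogram** is $\nu_Z(s,t)=\frac12\mathbb E|F(Z(s))-F(Z(t))|$. A max-stable process with TCF $\chi$ has
$$\nu=\frac12-\frac1{3-\chi},\tag{2.1}$$
and its inverse has the same F-madogram [4, 10]. A simple max-stable process with the same F-madogram as $Z$ will be called a **max-stable twin** of $Z$.

## 3. F-madogram as a function of the two dependence structures

Put $D_y(v)=2v-1+(1-v)^{2-y}$, and for $(a,x,y)\in[0,1]^3$ let
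$$I_a(x,y)=\int_0^1u^{a(2-x)}D_y(u^b)\,du,\qquad K_a(x,y)=3-\frac1{I_a(x,y)}.\tag{3.1}$$
At $(x,y)=(\chi_X,\chi_Y)(s,t)$, the integrand is the distribution function of $\max\{F(Z(s)),F(Z(t))\}$. Hence, as in [2, Proposition 3.1],
$$\nu_Z=\tfrac12-I_a(\chi_X,\chi_Y).$$
By (2.1), *$Z$ has a max-stable twin if and only if $K_a(\chi_X,\chi_Y)$ is a TCF.*

Since $D_y(v)=v^2+(1-v)^2\{(1-v)^{-y}-1\}$, the function $I_a$ is a power series in $(x,y)$ with nonnegative coefficients. Also $I_a(0,0)=1/3$ and $I_a(1,1)=1/2$. Therefore
$$6I_a-2\ \text{ is a generating function.}\tag{3.2}$$
By dominated convergence, $K_a(x,y)$ is jointly continuous on $[0,1]^3$. We have $K_0(x,y)=y$ and $K_1(x,y)=x$.

For $p\ge1$, with $\beta$ the beta function, let
$$J(p,y)=\int_0^1v^{p-1}D_y(v)\,dv=\frac2{p+1}-\frac1p+\beta(p,3-y),\qquad k(p,y)=p+2-\frac1{J(p,y)}.$$
For $a<1$, the substitution $v=u^b$ gives $I_a(x,y)=J(p_a(x),y)/b$ and
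$$K_a(x,y)=ax+b\,k(p_a(x),y),\qquad p_a(x)=\frac{1+a(2-x)}b\ge1.\tag{3.3}$$
In particular, $K_a$ is analytic near $[0,1]^2$.

Write $S_j(p,s)=\sum_{i\ge0}\{(s+i)^{-j}-(s+p+i)^{-j}\}$. At $s=3-y$ we have
$$\partial_yJ=\beta(p,s)S_1,\qquad\partial_y^2J=\beta(p,s)(S_1^2+S_2).\tag{3.4}$$
It follows that
$$k_0(p):=\partial_yk(p,0)=\frac2{p+1}\sum_{i\ge3}\frac{p+2}{i(i+p)},\qquad k_1(p):=\partial_yk(p,1)=\sum_{i\ge2}\frac{p+1}{i(i+p)}.\tag{3.5}$$

**Proposition 3.1.** *Let $p\ge1$.*

1. *$k(p,\cdot)$ increases strictly from $0$ to $1$ on $[0,1]$.*
2. *For $0<y<1$, $k(\cdot,y)$ is strictly decreasing and $k(1,y)=y$. Hence $K_a(x,y)\le ax+by$ on $[0,1]^3$.*
3. *If $p>1$, then $\partial_y^2k(p,0)>0$.*
4. *The odds ratio $R(p,y)=\dfrac{k(p,y)}{1-k(p,y)}\cdot\dfrac{1-y}y$ is nondecreasing in $y\in(0,1)$. Its limits at $0$ and $1$ are $k_0(p)$ and $1/k_1(p)$.*

*Proof.* (1) The function $J(p,\cdot)$ increases strictly from $1/(p+2)$ to $1/(p+1)$.

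(2) The binomial series gives $D_y(v)=\sum_{i\ge1}w_iv^i$, with all $w_i>0$ and $\sum w_i=1$. So $J=\sum w_i/(p+i)$, and the strict Cauchy–Schwarz inequality gives $-\partial_pJ>J^2$. This says $\partial_pk<0$. Finally, $J(1,y)=1/(3-y)$.

(3) We have $\partial_y^2k=J^{-2}\partial_y^2J-2J^{-3}(\partial_yJ)^2$. By (3.4), at $y=0$ this has the sign of
$$\frac{S_2(p,3)}{S_1(p,3)^2}+1-\frac4{p(p+1)}.$$
Now $S_2(p,3)\ge S_2(1,3)=1/9$ and $S_1(p,3)\le p/3$. The claim follows from $(p^2+1)(p+1)>4p$.

(4) Let $\phi(y)=(p+1)\{(p+2)J(p,y)-1\}$. This function increases from $0$ to $1$, and
$$\frac k{1-k}=\frac{p+2}{p+1}\cdot\frac\phi{1-\phi}.$$
For $j\ge1$,
$$\partial_y^jJ=\mu_j:=\int_0^\infty t^je^{-(3-y)t}(1-e^{-t})^{p-1}\,dt.$$
These are moments of a log-concave function on $(0,\infty)$, so the sequence $\mu_j/j!$ is log-concave [11]. Thus $2\mu_1\mu_3\le3\mu_2^2$, which means that $(\phi')^{-1/2}$ is convex.

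We conclude by the classical cross-ratio argument for maps with negative Schwarzian derivative. Let $\ell$ be the tangent line of $(\phi')^{-1/2}$ at $y$. If $\ell(0)>0$, then $\phi(y)\le\int_0^y\ell^{-2}=y/(\ell(0)\ell(y))$. Arguing likewise on $[y,1]$, we get
$$\frac1{\phi(y)}\ge\frac{\ell(0)\ell(y)}y,\qquad\frac1{1-\phi(y)}\ge\frac{\ell(1)\ell(y)}{1-y}.$$
Each inequality is trivial when its right side is nonpositive. Adding them and using $\ell(y)^2=1/\phi'(y)$ gives
$$\frac{\phi'(y)}{\phi(y)(1-\phi(y))}\ge\frac1{y(1-y)},$$
that is, $\partial_y\log R\ge0$. The limits follow from the definitions of $k_0$ and $k_1$. ∎

For $0<a<1$, (3.3) and Proposition 3.1(2) give
$$K_a(0,1)+K_a(1,\tfrac12)>1+K_a(0,\tfrac12).\tag{3.6}$$
So $1-K_a(\chi_X,\chi_Y)$ violates the triangle inequality on three sites whose pairs $(\chi_X,\chi_Y)$ are $(0,1)$, $(1,\frac12)$ and $(0,\frac12)$.

## 4. Max-stable processes with the same F-madogram

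### 4.1. Completely monotone models

Completely monotone functions are taken to be continuous at $0$.

**Theorem 4.1.** *Let $Z$ be a max-mixture on $\mathbb R^d$, $d\le3$, with any $a\in[0,1]$. Assume that $\chi_X$ and $\chi_Y$ are completely monotone functions of the distance. Then $Z$ has a stationary isotropic max-stable twin.*

**Remark 4.1.** The theorem covers Brown–Resnick components with $\gamma(r)=(r/\theta)^\alpha$, $0<\alpha\le1$, or $\gamma(r)=\sigma^2(1-e^{-r/\theta})$. Indeed $\chi=\operatorname{erfc}(\sqrt\gamma/2)$, the function $\operatorname{erfc}\sqrt u$ is completely monotone, and these $\gamma$ are Bernstein functions. For such models, a single F-madogram is produced by the mixing coefficients $0$, $a$ and $1$.

*Proof.* By (3.2), $\varphi=6I_a(\chi_X,\chi_Y)-2$ is completely monotone in the distance $r$, and $\varphi(0)=1$. We may assume that $\varphi$ is not constant. We must show that $K=3-6/(2+\varphi)$ is a TCF. Put
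$$\lambda=\frac\varphi{2+\varphi}\le\frac13,\qquad t=\frac{\varphi\varphi''}{\varphi'^2},\qquad\sigma=-\frac{r\varphi'}\varphi,\qquad c=\frac{6\varphi'^2}{\varphi(2+\varphi)^2}.$$
Both $\varphi$ and $-\varphi'$ are log-convex. Hence $t\ge1$, $-\varphi'''\ge\varphi''^2/|\varphi'|$ and $\varphi\le e^{-\sigma}$. Differentiation gives
$$K''=c(t-2\lambda)\ge\frac c3,\qquad-rK'''\ge c\,\sigma\{(t-3\lambda)^2-3\lambda^2\}.$$
If $\sigma\le1$, the last expression is at least $-c/3$. If $\sigma>1$, then $\varphi<1/2$ and $\lambda<1/5$, so it is positive. In both cases
$$f(r):=\tfrac r3\{K''(r)-rK'''(r)\}\ge0.$$

We now use the ball mixture representation of [8, 15]. The function $K''(r)/r$ is nonincreasing, with derivative $-3f(r)/r^3$. Since $K$ is bounded and convex, both $K'$ and $K''(r)/r$ vanish at infinity. So $K''(r)=\int_r^\infty3ru^{-3}f(u)\,du$, and two integrations give
$$K(r)=K(\infty)+\int_r^\infty\Big(1-\frac{3r}{2u}+\frac{r^3}{2u^3}\Big)f(u)\,du.$$
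Letting $r\downarrow0$ shows that $K(\infty)+\int_0^\infty f=1$. The bracket is the normalized volume of the intersection of two balls of diameter $u$ in $\mathbb R^3$ with centres at distance $r$. Thus $K$ is the TCF of a storm process with random ball-shaped storms, together with a constant component of weight $K(\infty)\ge0$. Restrict this process to $\mathbb R^d$. ∎

### 4.2. The model fitted to Australian rainfall

The model selected in [2, Section 6] has an inverse Brown–Resnick part with exponential variogram. Its max-stable part is truncated extremal Gaussian:
$$\chi_X(r)=\Big(1-\frac r{2r_X}\Big)_+(1-w(r)),\qquad w(r)=\sqrt{\frac{1-e^{-r/\theta_X}}2}.\tag{4.1}$$
The two fits reported there have $r_X/\theta_X\approx1.08$ and $1.12$. The next result gives both of them a twin along any straight line.

**Proposition 4.2.** *Let $Z$ be a max-mixture on $\mathbb R$. Assume that $\chi_Y$ is completely monotone in the distance and that $\chi_X$ is given by (4.1), with $1\le r_X/\theta_X\le5/4$. Then $Z$ has a stationary max-stable twin.*

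*Proof.* Consider the continuous, convex, nonincreasing functions $f:[0,\infty)\to[0,1]$ that are smooth outside $\{0,2r_X\}$ and satisfy $f''\ge f'^2$ there. This class is closed under products, by the Leibniz rule, and under finite convex combinations, by Jensen's inequality. It contains $\chi_Y$, by log-convexity.

It also contains $\chi_X$. Put $L=2r_X$ and $\alpha=1-r/L$. We have $w'=(1-2w^2)/(4\theta_Xw)$ and $-w''=w'/\theta_X+w'^2/w$. Hence, on $(0,L)$,
$$\chi_X''-\chi_X'^2=\alpha w'^2\Big(\frac1w-\alpha\Big)+\alpha w'\Big(\frac1{\theta_X}-\frac{2(1-w)}L\Big)+\frac{2Lw'-(1-w)^2}{L^2}.$$
As $L\ge2\theta_X$, the first two terms are nonnegative, and the numerator of the third is at least $(1-w-w^3)/w$. This is positive, because $L\le5\theta_X/2$ gives $w<0.68$. The kink at $L$ is convex.

For every $f$ in the class, $e^{-f}$ is concave. By (3.2) and passage to the limit, $e^{-\varphi}$ is concave, where $\varphi=6I_a(\chi_X,\chi_Y)-2$. The map $v\mapsto3-6/(2-\log v)$ is convex and decreasing on $(0,1]$. So $K=3-6/(2+\varphi)$ is convex. It is also continuous and nonincreasing, with $K\ge0$ and $K(0)=1$. It is therefore a mixture of the constant $1$ and the functions $(1-r/u)_+$, which are stationary TCFs on $\mathbb R$. ∎

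### 4.3. Smith models

Some isotropic models have no twin. For $0<a<1$, put
$$\kappa(a)=\frac{b\,\partial_y^2k(p,1)}{2a\,k_1'(p)},\qquad p=\frac{1+a}b.$$
This is finite, since $k_1'(p)=\sum_{i\ge2}(i-1)/\{i(i+p)^2\}>0$.

**Proposition 4.3.** *Let $Z$ be a stationary max-mixture on $\mathbb R^d$ with $0<a<1$. Assume that, along some direction and as the distance $r$ tends to $0$,*
$$1-\chi_X=c_Xr+o(r^2),\qquad1-\chi_Y=c_Yr+o(r^2),\qquad c_X,c_Y>0.$$
*If $c_X/c_Y>\kappa(a)$, then $Z$ has no max-stable twin.*

*Proof.* By (3.3), at $(1,1)$ we have $\partial_x^2K_a=0$, $\partial_x\partial_yK_a=-ak_1'(p)$ and $\partial_y^2K_a=b\,\partial_y^2k(p,1)$. So, for some constant $C$,
$$1-K_a(\chi_X,\chi_Y)=Cr+ak_1'(p)\,c_Y\{c_X-\kappa(a)c_Y\}\,r^2+o(r^2).$$
The coefficient of $r^2$ is positive. The triangle inequality therefore fails at the collinear sites $0,r,2r$ for small $r$. ∎

For Smith components with covariance matrices $\sigma_X\mathbf I_d$ and $\sigma_Y\mathbf I_d$, the expansions hold with $c_X/c_Y=\sqrt{\sigma_Y/\sigma_X}$. From (3.4) and (3.5), $\partial_y^2k(3,1)=88/81$ and $k_1'(3)=(12\pi^2-109)/54$. Thus
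$$\kappa(\tfrac12)=\frac{88}{3(12\pi^2-109)}\approx3.109,$$
and there is no twin when $a=1/2$ and $\sigma_Y\ge10\sigma_X$.

## 5. Model inference without a parametric family

### 5.1. Generic identifiability

For $n\ge2$, let $\Omega_n=\{1,\dots,n\}^{2n}$. For $\omega,\omega'\in\Omega_n$ put
$$A_n(\omega,\omega')=\frac1n\#\{j\le n:\omega_j=\omega'_j\},\qquad B_n(\omega,\omega')=\frac1n\#\{j>n:\omega_j=\omega'_j\}.$$

Let $\mathcal C_d$ be the set of continuous TCFs of stationary simple max-stable processes on $\mathbb R^d$, with the topology of locally uniform convergence. By Lemma 2.1(2), it is closed in $C(\mathbb R^d)$, hence completely metrizable.

Let $\mathcal U_n$ be the set of pairs $(\chi_X,\chi_Y)\in\mathcal C_d^2$ for which there is a network $s_n:\Omega_n\to\mathbb Q^d$ such that, for all $\omega,\omega'$ and with $h=s_n(\omega)-s_n(\omega')$,
$$|\chi_X(h)-A_n(\omega,\omega')|<\frac1n,\qquad|\chi_Y(h)-B_n(\omega,\omega')|<\frac1n.\tag{5.1}$$
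Put $\mathcal R=\bigcap_{n\ge2}\mathcal U_n$.

**Theorem 5.1.** *Let $d\ge1$ and $0<a<1$.*

1. *Each $\mathcal U_n$ is open and dense. Hence $\mathcal R$ is a dense $G_\delta$ subset of $\mathcal C_d^2$.*
2. *Let $Z$ have mixing coefficient $a$ and $(\chi_X,\chi_Y)\in\mathcal R$. Let $Z'$ be any stationary max-mixture on $\mathbb S=\mathbb R^d$ or $\mathbb Q^d$, with coefficient $a'\in[0,1]$. If $\nu_{Z'}=\nu_Z$ on $\mathbb S$, then $a'=a$, and $\chi_{X'}=\chi_X$ and $\chi_{Y'}=\chi_Y$ on $\mathbb S$.*
3. *For each $\delta>0$ there is an $n$ with the following property. Let $Z$ have coefficient $a$ and $(\chi_X,\chi_Y)\in\mathcal U_n$. Then every max-mixture on the finite set $s_n(\Omega_n)$ whose F-madogram is within $1/n$ of $\nu_Z$ there has coefficient within $\delta$ of $a$.*

**Remark 5.1.** Genericity is meant in the topological sense. Pairs in $\mathcal R$ take values arbitrarily close to both $(1,0)$ and $(0,1)$, unlike the usual decaying isotropic models. Part (3) does apply to some models of finite range: multiply a pair in $\mathcal U_n$ by $\prod_i(1-|h_i|/L)_+$, with $L$ large.

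The proof first solves a functional equation for generating functions. Concentration of measure then reduces the general case to that equation.

**Lemma 5.2.** *Let $a,a'\in(0,1)$. Let $P,Q$ be generating functions with $K_{a'}(P,Q)=K_a$ on $[0,1]^2$. Then $a'=a$, $P(x,y)=x$ and $Q(x,y)=y$.*

*Proof.* Write $b'=1-a'$.

*The edge $y=0$.* Let $P(x,0)=\sum P_ix^i$ and $Q(x,0)=\sum Q_ix^i$. Since $K_{a'}$ vanishes only at the origin, $P_0=Q_0=0$. Near the origin, $K_{a'}(x,y)=a'x+y\,g(x,y)$ with $g$ analytic. By (3.5) and Proposition 3.1(2)–(3), we have $g>0$, $\partial_xg\ge0$ and $\partial_yg>0$ at the origin. The equation reads
$$ax=a'P(x,0)+Q(x,0)\,g\big(P(x,0),Q(x,0)\big).$$
The coefficient of $x^2$ gives
$$0=a'P_2+g(0,0)Q_2+\partial_xg(0,0)P_1Q_1+\partial_yg(0,0)Q_1^2.$$
All terms are nonnegative, so $Q_1=0$. If $i\ge2$ were the first index with $Q_i>0$, the coefficient of $x^i$ would give $0=a'P_i+g(0,0)Q_i>0$. Hence $Q(x,0)=0$ and $P(x,0)=\lambda x$, where $\lambda=a/a'\le1$.

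*The edge $y=1$.* The coefficients of $P$ other than that of $x$ sum to $1-\lambda$, so $P(x,1)\le\lambda x+1-\lambda$. By Proposition 3.1(2),
$$ax+b=K_a(x,1)\le a'P(x,1)+b'Q(x,1)\le ax+(a'-a)+b'=ax+b.$$
Thus $Q(x,1)=1$ and $P(x,1)=\lambda x+1-\lambda$. As the coefficients are nonnegative, $Q$ depends only on $y$, and $P(x,y)=\lambda x+P(0,y)$.

*The interior.* Fix $0<y<1$, and put $q=Q(0,y)\in(0,1)$ and $r=a'P(0,y)$. By (3.1),
$$\int_0^1u^{-ax}\big\{u^{2a}D_y(u^b)-u^{2a'-r}D_q(u^{b'})\big\}\,du=0,\qquad0\le x\le1.$$
The function in braces is continuous and bounded. By analytic continuation in $x$, all its moments vanish, so it is zero. Setting $u=1-\epsilon$ gives
$$1-2\epsilon+(b\epsilon)^{2-y}=1-(2-r)\epsilon+(b'\epsilon)^{2-q}+O(\epsilon^2).$$
The exponents $2-y$ and $2-q$ lie in $(1,2)$. Hence $r=0$, $q=y$ and $b'=b$. ∎

For $(x,y)\in[0,1]^2$, define a law $\mathbb P_{x,y}$ on $\Omega_n^2$ as follows. The point $\omega$ is uniform. Independently for each $j$, the coordinate $\omega'_j$ copies $\omega_j$ with probability $x$ if $j\le n$, and with probability $y$ if $j>n$. Otherwise it is drawn uniformly. By Chebyshev's inequality,
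$$(A_n,B_n)\to(x,y)\quad\text{in }\mathbb P_{x,y}\text{-probability, uniformly in }(x,y).\tag{5.2}$$

We also use the noise stability expansion [12]. Let $\Pi$ be the orthogonal projection on the constants in $\mathbb R^n$. The transition matrix from $\omega$ to $\omega'$ is
$$\big(\Pi+x(\mathrm{Id}-\Pi)\big)^{\otimes n}\otimes\big(\Pi+y(\mathrm{Id}-\Pi)\big)^{\otimes n}=\sum_{i,j}x^iy^j\,\Pi_{ij},$$
where the $\Pi_{ij}$ are orthogonal projections summing to the identity. So, for every TCF $\chi$ on $\Omega_n$,
$$\mathbb E_{x,y}\,\chi(\omega,\omega')=\sum_{i,j}\frac{\operatorname{tr}(\Pi_{ij}\chi)}{|\Omega_n|}\,x^iy^j\quad\text{is a generating function.}\tag{5.3}$$
This is the mechanism behind theorems of Schoenberg type [14]; see [3] for $\ell_1$ distances. Our equation is nonlinear, so averaging alone is not enough. We combine it with concentration, in the spirit of [9].

**Proposition 5.3.** *Let $0<a<1$. For each $n$, let $a_n\in[0,1]$ and let $P_n,Q_n$ be TCFs on $\Omega_n$ such that*
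$$\max_{\Omega_n^2}\big|K_{a_n}(P_n,Q_n)-K_a(A_n,B_n)\big|=O(1/n).\tag{5.4}$$
*Then $a_n\to a$. Moreover, $(P_n,Q_n)\to(x,y)$ in $\mathbb P_{x,y}$-probability, for each $(x,y)\in[0,1]^2$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusion holds. So assume $a_n\to a'$.

Suppose that $a'\in\{0,1\}$. By joint continuity of $K$, the kernel $K_a(A_n,B_n)$ is uniformly within $o(1)$ of the TCF $Q_n$ or $P_n$. The set $\Omega_n$ contains three points whose pairs $(A_n,B_n)$ tend to $(0,1)$, $(1,\frac12)$ and $(0,\frac12)$. The triangle inequality then contradicts (3.6). Hence $0<a'<1$.

Let $\omega$ and $\omega'$ differ in one coordinate. By Proposition 3.1(2), (5.4) and the smoothness of $K_a$, at this pair
$$a_n(1-P_n)+(1-a_n)(1-Q_n)\le1-K_{a_n}(P_n,Q_n)=O(1/n).$$
So, for large $n$, both $1-P_n$ and $1-Q_n$ are at most $C/n$ on all such pairs. With the triangle inequality, this has two consequences.

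First, $P_n(\omega,\omega')$ changes by at most $2C/n$ when one of the $2n$ independent pairs $(\omega_j,\omega'_j)$ is changed. By the Efron–Stein inequality [5], its variance under $\mathbb P_{x,y}$ is at most $4C^2/n$.

Second, $1-\mathbb E_{x,y}P_n\le C(2-x-y)$. By (5.3), $\mathbb E_{x,y}P_n$ is the generating function of a law on $\mathbb N^2$, and both means of this law are at most $C$. These laws are tight. Along a subsequence, $\mathbb E_{x,y}P_n$ therefore converges on $[0,1]^2$ to a generating function $P(x,y)$.

The same holds for $Q_n$, with a limit $Q$. Thus $(P_n,Q_n)\to(P(x,y),Q(x,y))$ in $\mathbb P_{x,y}$-probability. Now (5.2) and (5.4) give $K_{a'}(P,Q)=K_a$, and Lemma 5.2 applies. ∎

*Proof of Theorem 5.1.* (1) Openness is clear. For density, take $\chi\in\mathcal C_d$ and a positive integer $L$. Let $[s]\in[0,L)^d$ be the reduction of $s$ modulo $L\mathbb Z^d$, and put
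$$\chi^L(s-t)=L^{-d}\int_{[0,L)^d}\chi([s+v]-[t+v])\,dv.$$
This average of TCFs is a translation-invariant TCF. It equals $1$ on $L\mathbb Z^d$, and $|\chi^L(h)-\chi(h)|\le\|h\|_1/L$. It is continuous at $0$, hence everywhere by the triangle inequality.

Choose distinct primes $q_1,\dots,q_{2n}\ge n$. The function $\alpha_j(t)=(1-\operatorname{dist}(t,q_j\mathbb Z))_+$ is the overlap of two unit arcs on a circle of length $q_j$, so it is a TCF. Given $(\chi_X,\chi_Y)\in\mathcal C_d^2$, put
$$\tilde\chi_X(h)=\chi_X^L(h)\,\frac1n\sum_{j\le n}\alpha_j\Big(\frac{h_1}L\Big),\qquad\tilde\chi_Y(h)=\chi_Y^L(h)\,\frac1n\sum_{j>n}\alpha_j\Big(\frac{h_1}L\Big).$$
By Lemma 2.1 this pair lies in $\mathcal C_d^2$, and it tends to $(\chi_X,\chi_Y)$ as $L\to\infty$. The Chinese remainder theorem gives integers $m(\omega)$ with $m(\omega)\equiv\omega_j\pmod{q_j}$ for all $j$. On the network $s_n(\omega)=(Lm(\omega),0,\dots,0)$, the pair equals $(A_n,B_n)$ exactly. So $\mathcal U_n$ is dense, and Baire's theorem applies.

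(2) Let $H_n=s_n(\omega)-s_n(\omega')$, $P_n=\chi_{X'}(H_n)$ and $Q_n=\chi_{Y'}(H_n)$. By (5.1), condition (5.4) holds with $a_n=a'$. Hence $a'=a$. Moreover, in $\mathbb P_{1,0}$-probability,
$$\chi_X(H_n),\ \chi_{X'}(H_n)\to1,\qquad\chi_Y(H_n),\ \chi_{Y'}(H_n)\to0.$$
Fix $h\in\mathbb S$. By the triangle inequality, $\chi_X(H_n+h)\to\chi_X(h)$ and $\chi_{X'}(H_n+h)\to\chi_{X'}(h)$ in probability.

For $\chi=\chi_Y$ or $\chi_{Y'}$, write $\chi(s-t)=\langle e_s,e_t\rangle$ in a Hilbert space. Under $\mathbb P_{1,0}$, the points $\omega$ and $\omega'$ are i.i.d. given their common first $n$ coordinates. Let $m_h$ be the conditional mean of $e_{s_n(\omega)+h}$. By the Cauchy–Schwarz inequality and stationarity,
$$0\le\mathbb E\chi(H_n+h)=\mathbb E\langle m_h,m_0\rangle\le\big(\mathbb E\|m_h\|^2\,\mathbb E\|m_0\|^2\big)^{1/2}=\mathbb E\chi(H_n)\to0.$$
Equality of the two F-madograms at the lag $H_n+h$ therefore gives, in the limit,
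$$K_a(\chi_X(h),0)=K_a(\chi_{X'}(h),0).$$
This means $\chi_X(h)=\chi_{X'}(h)$. Equality at the lag $h$ and Proposition 3.1(1) then give $\chi_Y(h)=\chi_{Y'}(h)$.

(3) Otherwise, for each $n$ there would be a counterexample with coefficient $a_n$ and $|a_n-a|\ge\delta$. Pulled back to $\Omega_n$, these satisfy (5.4), which contradicts Proposition 5.3. ∎

### 5.2. Nonparametric least squares

Let $\hat\nu_N(h)=\frac1{2N}\sum_{i=1}^N|F(Z^i(0))-F(Z^i(h))|$, where the $Z^i$ are independent copies of $Z$. Let $(h_j)_{j\ge1}$ enumerate $\mathbb Q^d$, and put
$$\mathcal L_N(Z')=\sum_{j\le N}2^{-j}\big(\hat\nu_N(h_j)-\nu_{Z'}(h_j)\big)^2.$$

**Corollary 5.4.** *Assume $0<a<1$ and $(\chi_X,\chi_Y)\in\mathcal R$. Let $\hat Z_N$ minimize $\mathcal L_N$, up to an error $1/N$, over all stationary max-mixtures. Almost surely, its mixing coefficient tends to $a$, and its two TCFs tend to $\chi_X$ and $\chi_Y$ pointwise on $\mathbb Q^d$.*

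*Proof.* By the strong law and dominated convergence, $\mathcal L_N(Z)\to0$ almost surely. Then $\mathcal L_N(\hat Z_N)\to0$, so $\nu_{\hat Z_N}\to\nu_Z$ on $\mathbb Q^d$. The estimated triples, restricted to $\mathbb Q^d$, lie in a compact metrizable set. By Lemma 2.1(2), each limit point belongs to a stationary max-mixture on $\mathbb Q^d$, whose F-madogram is $\nu_Z$. Theorem 5.1(2) identifies this limit point. ∎

## 6. Distance to the max-stable models

For a max-mixture $Z$ on $\mathbb S$, put
$$\operatorname{dist}(Z)=\inf_{X'}\sup_{s,t}|\nu_Z(s,t)-\nu_{X'}(s,t)|,\qquad\varepsilon(a)=\inf_G\max_{[0,1]^2}\Big|I_a-\frac1{3-G}\Big|.$$
Here $X'$ ranges over the simple max-stable processes on $\mathbb S$, and $G$ over the generating functions.

**Theorem 6.1.** *Let $Z$ be a max-mixture on any set $\mathbb S$, with $0<a<1$.*

1. *We have $\operatorname{dist}(Z)\le\varepsilon(a)$. Equality holds when $\mathbb S=\mathbb R^d$ and $(\chi_X,\chi_Y)\in\mathcal R$.*
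2. *We have $0<\varepsilon(a)\le1/300$, and $\varepsilon(1/2)>1/1400$.*
3. *Let $w_a=\sqrt{k_0(p_a(0))/k_1(p_a(1))}$. There is a simple max-stable process $X'$ with TCF*
$$a\chi_X+b\,\frac{w_a\chi_Y}{1-(1-w_a)\chi_Y},\tag{6.1}$$
*and it satisfies $|\nu_Z-\nu_{X'}|\le1/300$ everywhere. It can be chosen stationary, or stationary and isotropic, when $Z$ is.*

**Remark 6.1.** For $a\in\{0,1\}$ the distance is zero. For an independent pair of sites, $\hat\nu_N$ has standard deviation $(72N)^{-1/2}$. This exceeds $1/300$ when $N<1250$, and in particular at the sample size $N=1000$ used in the simulations of [2]. The joint tails of $Z$ and $X'$ can nevertheless differ greatly, since the upper tail dependence coefficient of $Z$ is $a\chi_X$ wherever $\chi_Y<1$.

*Proof.* (1) The inequality follows from Lemma 2.1(1) and (2.1). For the converse, let $X'$ have TCF $\chi'$ and satisfy $|\nu_Z-\nu_{X'}|\le\delta$. We may take $\delta\le1/6$. With $I=I_a(\chi_X,\chi_Y)$,
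$$3-\frac1{I-\delta}\le\chi'\le3-\frac1{I+\delta}.$$
Evaluate this at $(s_n(\omega),s_n(\omega'))$ and apply $\mathbb E_{x,y}$. By (5.3), the middle term becomes a generating function $G_n(x,y)$. By (5.1) and (5.2), the outer terms converge uniformly to $3-1/(I_a(x,y)\mp\delta)$. Hence $\max|I_a-1/(3-G_n)|\le\delta+o(1)$, so $\varepsilon(a)\le\delta$.

*Lower bounds in (2).* Every monomial, and so every generating function, satisfies $G(0,1)+G(1,\frac12)\le1+G(0,\frac12)$. With (3.6), this gives $\varepsilon(a)>0$. For $a=1/2$, the values of $I_a$ at these three points are $2/5$, $137/315$ and $821/2310$. So $\varepsilon=\varepsilon(1/2)$ satisfies
$$2+\Big(\frac{821}{2310}+\varepsilon\Big)^{-1}\le\Big(\frac25-\varepsilon\Big)^{-1}+\Big(\frac{137}{315}-\varepsilon\Big)^{-1}.$$
For $\varepsilon\le1/1400$, the left side exceeds $4.8079$ and the right side is less than $4.8076$. Hence $\varepsilon(1/2)>1/1400$.

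*Part (3) and the upper bound in (2).* Put $m=1/b$. Then $p_a(x)$ ranges between $p_-=2m-1$ and $p_+=3m-2$. By Proposition 3.1(2) and (4), for $0<y<1$,
$$k_0(p_+)\le R(p_a(x),y)\le1/k_1(p_-)\le1.$$
In particular $0<w_a\le1$. So $G(x,y)=ax+b\tilde k(y)$, with $\tilde k(y)=w_ay/(1-(1-w_a)y)$, is a generating function. Lemma 2.1(1) provides $X'$ with the required symmetries. We have $G=K_a$ for $y\in\{0,1\}$. For other $y$, the logits of $k(p_a(x),y)$ and $\tilde k(y)$ differ by at most $\Delta/2$, where
$$\Delta=-\log\{k_0(p_+)k_1(p_-)\}.$$

For $0<z<1$ we have $3-ax-bz\ge2z+(2+b)(1-z)$, and the square of the right side is at least $8(2+b)z(1-z)$. The derivative of $(3-ax-bz)^{-1}$ with respect to the logit of $z$ is therefore
$$\frac{bz(1-z)}{(3-ax-bz)^2}\le\frac b{8(2+b)}=\frac1{8(2m+1)}.$$
Consequently
$$\Big|I_a-\frac1{3-G}\Big|\le\frac\Delta{16(2m+1)}.$$
It remains to prove $\Delta\le\frac4{75}(2m+1)$ for all $m\ge1$.

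By (3.5), $\Delta=\log(3m-1)-\log M(m)$, where
$$M(m)=\sum_{i\ge1}\frac{2m}{(i+1)(i+2m)}\ \cdot\ \sum_{i\ge1}\frac{6m}{(i+2)(i+3m)}.$$
Both sums are increasing and concave in $m$, hence so is $\log M$. For integer $m$ they telescope:
$$M(m)=\frac{12m^2}{(2m-1)(3m-2)}\Big(\sum_{i=2}^{2m}\frac1i\Big)\Big(\sum_{i=3}^{3m}\frac1i\Big).$$
This gives $M(1)=2$, $M(2)>4.116$, $M(4)>7.553$ and $M(6)>10.29$. For any $\tau>0$, the tangent bound for the logarithm gives
$$\Delta-\frac4{75}(2m+1)\le f_\tau(m):=\log\frac\tau{M(m)}+\frac{3m-1}\tau-1-\frac4{75}(2m+1).$$
Each $f_\tau$ is convex, and $f_{30}$ is decreasing. So it is enough to check the following endpoint values.

| Interval for $m$ | $\tau$ | Upper bounds for $f_\tau$ at the finite endpoints |
|---|---|---|
| $[1,2]$ | $3.6$ | $-0.016,\ -0.011$ |
| $[2,4]$ | $7.3$ | $-0.008,\ -0.007$ |
| $[4,6]$ | $14$ | $-0.07,\ -0.17$ |
| $[6,\infty)$ | $30$ | $-0.05$ |

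All are negative, which completes the proof. ∎

## 7. Conclusions

For $0<a<1$ and generic continuous stationary components, the F-madogram determines the mixing coefficient and both pairwise dependence functions. The same generic processes are the farthest from the max-stable class, and even they are within $1/300$ of it. For completely monotone models in dimension at most three, the distance is zero. A madogram estimate of $a$ in such a model therefore depends on the chosen parametric family, and the shape of the curve cannot by itself exclude max-stability.

Three questions remain open. We do not know whether an isotropic F-madogram in dimension $d\ge2$ can determine $a$. We do not know whether $\kappa(a)$ is the exact threshold for Smith models. Finally, we have located $\sup_a\varepsilon(a)$ only between $1/1400$ and $1/300$.
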